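# Lower bounds for Riemannian matrix completion with arbitrary non-adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed and accuracy of Riemannian matrix completion depend on the oversampling factor OS. We bound what can be gained by changing the sampling set or the geometry. The unknown $m\times n$ matrix has rank $k$ and uniformly random singular subspaces, the sampling set is independent of it, and the cost is unweighted least squares. Let $k\to\infty$ with $k=o(\min(m,n))$ and $\mathrm{OS}>1$ fixed. For every sampling set and every orthogonally invariant metric, the Hessian at the solution then has condition number at least $\big((\sqrt{\mathrm{OS}}+1)/(\sqrt{\mathrm{OS}}-1)\big)^2-o(1)$ with high probability.

For square matrices, the embedded metric, and row and column counts at most a constant times their average, we prove two further results. The limiting spectrum attains this ratio exactly when the sampling set is almost regular and contains few $2\times2$ submatrices. Also, Krylov methods on the quadratic model need error of order at least $(2\,\mathrm{OS})^{-\ell/2}/\sqrt{\ell}$ after any fixed number $\ell$ of steps.

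Finally, for Gaussian factors of any size, we bound the small-noise error of every estimator. In the setting of Vandereycken's noise experiment, the bound is $0.70$ times the noise level, and his algorithm achieves $0.72$.

## 1 Introduction

Consider a matrix $A\in\mathbb R^{m\times n}$ of rank $k$, with $1\le k<m\le n$, whose entries are observed on a set $\Omega$. Write $P_\Omega$ for the projection that sets all other entries to zero. The algorithm LRGeomCG of Vandereycken [21] applies non-linear conjugate gradients (CG) to

$$
\min_{X\in\mathcal M_k} f(X):=\tfrac12\|P_\Omega(X-A)\|_F^2 ,
\tag{1}
$$

where $\mathcal M_k$ is the manifold of matrices of rank $k$. We use the notation

$$
N=\dim\mathcal M_k=k(m+n-k),\qquad \mathrm{OS}=|\Omega|/N,\qquad p=|\Omega|/(mn).
$$

The experiments in [21] use a product of two Gaussian factors for $A$ and a uniformly random set $\Omega$. They show a linear rate that depends strongly on OS. At $\mathrm{OS}=3$, they also show a relative error of $0.72\,\varepsilon$ at small noise level $\varepsilon$.

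There are two natural ways to try to improve these results at a fixed number of samples. One is to design $\Omega$ carefully, for example as a Ramanujan graph or with dense blocks. The other is to change the Riemannian metric, a comparison left open in [21, §1.2]. We prove limits on both.

### 1.1 The results: bounds for every sampling set

Throughout, we make the following assumption, which holds for the Gaussian test matrices of [21].

**(M)** $A=U\Sigma V^T$, where $U$ and $V$ are independent, uniformly distributed matrices with $k$ orthonormal columns, and are independent of $(\Sigma,\Omega)$.

By conditioning, we may treat $\Sigma$ and $\Omega$ as deterministic when studying the Hessian. Asymptotic statements concern sequences of problems in the following regime.

**(L)** $k\to\infty$, $k/m\to0$, and $|\Omega|/N$ tends to a limit in $(1,\infty)$, again denoted by OS.

Put $y=1/\mathrm{OS}$ and
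$$
\kappa_*=\Big(\frac{1+\sqrt y}{1-\sqrt y}\Big)^2 .
$$
We prove four results.

1. **Conditioning (Theorem 3.2).** Under (L), for every $\Omega$ and every orthogonally invariant metric, the Hessian at $A$ has condition number at least $\kappa_*-o(1)$ with high probability. The classical CG factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is therefore at least $\mathrm{OS}^{-1/2}-o(1)$.

2. **Equality (Theorem 4.1).** Assume also that $m=n$, that the metric is the embedded one, and that no row or column has more than a constant times the average number of samples. The endpoints of the limiting spectrum have ratio $\kappa_*$ if and only if $\Omega$ is almost regular and contains few $2\times2$ submatrices. This statement disregards a vanishing fraction of the eigenvalues.

3. **Conjugate gradients (Theorem 5.1).** CG can beat its classical bound when the spectrum has gaps. In the setting of item 2, however, $\ell$ steps on the quadratic model leave a squared relative error of at least $(2\,\mathrm{OS})^{-\ell}/(6(\ell+1))$ with high probability. Here $\ell$ is fixed and the initial error has a random direction.

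4. **Noise (Theorem 6.2).** For Gaussian factors of any dimensions and every $\Omega$, we bound the mean squared error of every estimator as the noise tends to zero. Under (L), the bound corresponds to a relative error of $\varepsilon/\sqrt{\mathrm{OS}-1}$.

The difficulty is that an arbitrary $\Omega$ has no randomness, and its samples are strongly dependent through $U$ and $V$. The usual argument of removing one sample therefore fails. We remove one singular direction instead. The Marchenko–Pastur equation then holds for *harmonic* means of the eigenvalues of resolvent blocks, and comparing harmonic with arithmetic means gives an inequality at both ends of the spectrum.

### 1.2 Relation to existing work

Candès and Recht [6] showed that uniform sampling is nearly isometric on the tangent space of an incoherent matrix when OS is at least of order $\log n$. Recent recovery guarantees [4, 9] use the same estimate. Vu, Chunikhina and Raich [22] use random matrix theory to study the local rate of hard thresholding for random sampling and rank proportional to the size. Recovery from expander patterns is studied in [3, 10]. These works concern particular sampling schemes. We are not aware of an earlier bound with the constant $\kappa_*$ that covers all sampling sets.

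The closest lower bound is that of Alon and Boppana [13]; see also [19]. It applies to (1) when $A$ is the square all-ones matrix and $\Omega$ is regular, and gives the smaller factor $(2\,\mathrm{OS}-1)^{-1/2}$. The constant $\kappa_*$ also appears as the upper bound of Batson, Spielman and Srivastava [2], whose construction would choose samples and weights using knowledge of $A$. Our equality criterion resembles the four-cycle test for quasi-random graphs [7].

For noise, the oracle estimate of Candès and Plan [5] corresponds to the error $\varepsilon/\sqrt{\mathrm{OS}}$. Mourtada [12] proved a bound with the denominator $\mathrm{OS}-1$ for linear regression with independent, identically distributed samples. We obtain it for arbitrary sets of entries.

Our Schur complement argument adapts standard tools of random matrix theory [1]. At zero, it is a block version of the negative second moment identity of [20]. The optimal polynomials for the Marchenko–Pastur law are known [14], and the passage to arbitrary estimators is the van Trees argument [8].

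### 1.3 Outline of the paper

Section 2 describes the Hessian and proves the basic identity. Sections 3–6 prove the four results in order, and Section 7 lists what remains open.

## 2 The Hessian at the solution

### 2.1 Tangent vectors and metrics

As in [21], write a vector in the tangent space $T$ at $A$ as
$$
\xi=UMV^T+U_pV^T+UV_p^T,\qquad U^TU_p=0,\quad V^TV_p=0 .
$$
Call a metric *invariant* if $X\mapsto Q_1XQ_2^T$ is an isometry for all orthogonal $Q_1,Q_2$. Such a metric has the form

$$
g(\xi,\xi)=g_0(M)+\sum_{a=1}^k\omega_a\|U_pe_a\|^2+\sum_{a=1}^k\omega_{k+a}\|V_pe_a\|^2,
\tag{2}
$$

where the positive definite form $g_0$ and the weights $\omega_b>0$ depend only on $\Sigma$. Indeed, $A$ is fixed by orthogonal maps of $U^\perp$, by orthogonal maps of $V^\perp$, and by sign changes of a singular pair. Invariance under these maps forces (2). Examples are the embedded metric, for which all $\omega_b=1$, and the invariant quotient metrics of [11].

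The residual vanishes at $A$. Hence the Riemannian Hessian $H$ is given by
$$
g(H\xi,\eta)=\langle P_\Omega\xi,P_\Omega\eta\rangle .
$$
Its condition number is $\kappa(H)$, taken to be infinite if $H$ is singular.

Set $n_b=m$ for $b\le k$ and $n_b=n$ for $k<b\le2k$. Put $\hat N=k(m+n)$ and $\pi_b=n_b/\hat N$. Since $\kappa(H)$ is unchanged by scaling the metric, we assume $\sum_b\pi_b\omega_b=1$.

Let $d_i$ and $d_j$ count the samples in row $i$ and column $j$. A sequence of problems is *balanced* if, for some constant $C\ge1$,

$$
d_i\le Cpn,\qquad d_j\le Cpm,\qquad C^{-1}\le\omega_b\le C .
\tag{3}
$$

Under (L), we have $\hat N/N\to1$ and eventually $pn\ge pm\ge k$. The symbols $o_P$ and $O_P$ denote bounds in probability.

### 2.2 A Gaussian model

Let $\hat U\in\mathbb R^{m\times k}$ and $\hat V\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices, with columns $\hat u_a$ and $\hat v_a$. We may take $U$ and $V$ to be their polar factors. Define $J_b:\mathbb R^{n_b}\to\mathbb R^\Omega$ by
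$$
J_ax=\frac{P_\Omega(x\hat v_a^T)}{\sqrt{pn}},\qquad
J_{k+a}x=\frac{P_\Omega(\hat u_ax^T)}{\sqrt{pm}}\qquad(1\le a\le k).
$$
These $2k$ matrices are independent for every $\Omega$. Put
$$
J=[\,\omega_1^{-1/2}J_1,\dots,\omega_{2k}^{-1/2}J_{2k}\,],\qquad \hat H=J^T\!J,\qquad K=JJ^T .
$$

**Lemma 2.1.** *For a balanced sequence satisfying (L), every subsequence has a further subsequence with the following property. The empirical spectral distributions of $H/p$ and $\hat H$ converge weakly in probability to the same deterministic, compactly supported measure $\nu$. Moreover, $\hat N^{-1}\mathbb E\operatorname{tr}\hat H^s\to\int x^s\,d\nu$ for every integer $s\ge1$.*

*Proof.* Each row and each column of $A$ carries $k$ of the variables of $J$. Let $D_x$ be the corresponding $k\times k$ diagonal blocks of $\hat H$. Each sample involves two such groups, so $\hat H\preceq2\bigoplus_xD_x$.

For a row, $\|D_i\|\le C\|W\|^2/(pn)$, where $W$ is a $d_i\times k$ standard Gaussian matrix. Columns are analogous. Since $\|W\|-\sqrt{d_i}-\sqrt k$ has a Gaussian upper tail,
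$$
\limsup\hat N^{-1}\mathbb E\operatorname{tr}\hat H^s\le\big(2C(\sqrt C+1)^2\big)^s .
$$
Thus the expected distributions have compactly supported subsequential limits, with convergence of all moments.

By (3), $J$ is a linear function of $(\hat U,\hat V)$ with squared Lipschitz constant at most $C^2n/m$ in the Frobenius norm. Take a 1-Lipschitz function and average it over the singular values of $J$. By the Hoffman–Wielandt and Gaussian Poincaré inequalities, this average has variance at most $C^2n/(m\hat N)\to0$. This gives convergence in probability for $\hat H$.

Now replace $\hat U/\sqrt m$ by $U$ and $\hat V/\sqrt n$ by $V$. We have
$$
\mathbb E\|\hat V/\sqrt n-V\|_F^2\le\mathbb E\|\hat V^T\hat V/n-I\|_F^2=k(k+1)/n,
$$
and similarly for $U$. The expected squared Frobenius norm of the change in $J$ is therefore at most $C^2k(k+1)(m/n+n/m)=o(\hat N)$.

After this replacement, a compression of $\hat H$ of codimension $2k^2$ is isometric to the compression of $H/p$ to $\{M=0\}$. Since $k^2=o(N)$, Hoffman–Wielandt and interlacing show that the limits agree. ∎

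We call $\nu$ a *limit spectrum* and define
$$
h(z)=\int\frac{x}{x-z}\,d\nu(x),\qquad \zeta(h)=(1-yh)(1-1/h).
$$

Let $\mathrm{MP}_y$ be the Marchenko–Pastur law of mean one and ratio $y$. Its support is $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. Its transform $r(z)=\int(x-z)^{-1}d\mathrm{MP}_y$ satisfies [1]

$$
1/r+z=1/(1+yr).
\tag{4}
$$

Equivalently, $z=\zeta(h(z))$ when $\nu=\mathrm{MP}_y$.

### 2.3 Removing one singular direction

Fix $w\in\mathbb C\setminus[0,\infty)$. Let $R=(\hat H-w)^{-1}$, and let $R_b$ be its diagonal block associated with $J_b$. Define
$$
G=w(w-K)^{-1},\qquad G_b=w\big(w-K+\omega_b^{-1}J_bJ_b^T\big)^{-1},\qquad S_b=J_b^TG_bJ_b .
$$
The matrix $G_b$ is independent of $J_b$. Both $\|G\|$ and $\|G_b\|$ are bounded by a constant $c_w$. The Schur complement formula gives

$$
R_b^{-1}=\omega_b^{-1}S_b-w .
\tag{5}
$$

**Lemma 2.2.** *Along a balanced sequence satisfying (L), with limit spectrum $\nu$,*
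$$
\max_b\mathbb E\big|n_b^{-1}\operatorname{tr}S_b-(1-yh(w))\big|\to0,
\qquad \mathbb E\|S_b\|_F^2\le3C^2c_w^2n_b .
$$

*Proof.* We treat $b\le k$; the other case follows by exchanging rows and columns. We have
$$
\operatorname{tr}S_b=\frac{\hat v_b^TB\hat v_b}{pn},\qquad
B_{jj'}=\sum_i(G_b)_{(i,j),(i,j')},
$$
where entries indexed outside $\Omega$ are zero. Each column occurs in at most $Cpm$ samples, so Cauchy–Schwarz gives $\|B\|\le Cpm\,c_w$.

Given $G_b$, the quantity $m^{-1}\operatorname{tr}S_b$ therefore has mean $|\Omega|^{-1}\operatorname{tr}G_b$ and variance at most $2C^2c_w^2/n$. The difference $G-G_b$ has bounded norm and rank at most $n_b=o(|\Omega|)$. Finally,
$$
|\Omega|^{-1}\operatorname{tr}G=1-|\Omega|^{-1}\operatorname{tr}(\hat HR)
$$
is bounded and tends to $1-yh(w)$ in probability. This proves the first claim.

For the second, $\|S_b\|_F\le c_w\|J_b^TJ_b\|_F$. The matrix $J_b^TJ_b$ is diagonal, with entries distributed as $\chi^2_{d_i}/(pn)$. Their second moments are at most $3C^2$. ∎

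## 3 A lower bound on the condition number

We first bound limit spectra and then remove the balance assumption.

**Proposition 3.1.** *Let $\nu$ be a limit spectrum of a balanced sequence satisfying (L). Let $\alpha$ and $\beta$ be the smallest and largest points of its support. Then*

$$
z\le\zeta(h(z))\quad(0<z<\alpha),\qquad
z\ge\zeta(h(z))\quad(z>\beta).
\tag{6}
$$

*Consequently, $\alpha\le(1-\sqrt y)^2$ and $\beta\ge(1+\sqrt y)^2$, and the support is infinite.*

*Proof.* Fix $z>0$ outside $[\alpha,\beta]$. We first transfer Lemma 2.2 to this real point.

Let $\tilde H$ be obtained from $\hat H$ by moving each eigenvalue to the nearest point of $[\alpha,\beta]$. Write $\tilde R(w)=(\tilde H-w)^{-1}$, and take $w=z+\mathrm i\eta$ with $0\le\eta\le1$. The Hermitian part of $\tilde R(w)$ is definite and bounded away from zero, uniformly in $\eta$. Hence the inverses of its diagonal blocks $\tilde R_b(w)$ are uniformly bounded.

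For fixed $\eta>0$, weak convergence gives $\|R(w)-\tilde R(w)\|_F^2=o_P(\hat N)$. By (5) and Lemma 2.2, $\sum_b\|R_b(w)^{-1}\|_F^2=O_P(\hat N)$. The identity
$$
R_b^{-1}-\tilde R_b^{-1}=R_b^{-1}(\tilde R_b-R_b)\tilde R_b^{-1}
$$
and Cauchy–Schwarz now yield
$$
\sum_b\big|\operatorname{tr}R_b(w)^{-1}-\operatorname{tr}\tilde R_b(w)^{-1}\big|=o_P(\hat N).
$$

Replacing $w$ by $z$ changes $\tilde R_b^{-1}$ and $h$ by $O(\eta)$. Since $\eta$ is arbitrary, (5) and Lemma 2.2 give

$$
\omega_b\Big(z+\frac1{n_b}\operatorname{tr}\tilde R_b(z)^{-1}\Big)=1-yh+\delta_b,
\qquad \sum_b\pi_b|\delta_b|=o_P(1),
\tag{7}
$$

where $h=h(z)$. Put $r_b=n_b^{-1}\operatorname{tr}\tilde R_b(z)$ and $h_b=1+zr_b$. Then
$$
\sum_b\pi_bh_b=h+o_P(1),\qquad z+\frac1{r_b}=\frac{zh_b}{h_b-1}.
$$

*The lower end.* If $z<\alpha$, then $\tilde R_b(z)$ is positive definite and $h_b>1$. The inequality between harmonic and arithmetic means gives $n_b^{-1}\operatorname{tr}\tilde R_b(z)^{-1}\ge1/r_b$. Thus (7) implies
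$$
\omega_bz\le(1-yh)(1-1/h_b)+|\delta_b| .
$$
Average with the weights $\pi_b$. Since $z>0$, this forces $1-yh>0$. Concavity of $1-1/x$ then gives
$$
z\le\zeta(h)=1+y-yh-1/h\le(1-\sqrt y)^2 .
$$

*The upper end.* If $z>\beta$, then $\tilde R_b(z)$ is negative definite and $h_b\le0$. The inequality between the means reverses, and (7) gives
$$
1+y|h|\le\omega_bz\,\frac{|h_b|}{1+|h_b|}+|\delta_b| .
$$
Take square roots and average. By Cauchy–Schwarz and concavity of $x/(1+x)$,
$$
1+y|h|\le \frac{z|h|}{1+|h|}.
$$
Hence $h\ne0$ and
$$
z\ge\zeta(h)=1+y+y|h|+1/|h|\ge(1+\sqrt y)^2 .
$$

Letting $z$ approach the endpoints proves the two bounds; the case $\alpha=0$ is immediate. The last display also shows that $h(z)$ stays bounded as $z\downarrow\beta$. Thus $\nu$ has no atom at $\beta$, so its support is infinite. ∎

**Theorem 3.2.** *Assume (M) and (L). For every sequence of sampling sets and invariant metrics, and every $\delta>0$,*
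$$
\mathbb P\big(\kappa(H)\ge\kappa_*-\delta\big)\to1 .
$$

*Proof.* Let $\Lambda$ be the largest of the numbers $d_i/(pn)$, $d_j/(pm)$ and $\omega_b/\omega_{b'}$. It suffices to treat subsequences on which $\Lambda$ is bounded or tends to infinity.

If $\Lambda$ is bounded, the sequence is balanced, and we may pass to a limit spectrum. With probability tending to one, $H/p$ has eigenvalues in any fixed neighborhoods of $\alpha$ and $\beta$. Proposition 3.1 gives the claim.

Suppose that $\Lambda\to\infty$. For $a\le k$, consider the tangent vectors $xv_a^T$ with $x\perp U$, where $v_a=Ve_a$. The average Rayleigh quotient over an orthonormal basis of these vectors has expectation $p/\omega_a$. Hence
$$
\lambda_{\min}(H)\le O_P(1)\,p/\omega_a .
$$

Next take a row $i$ with the most samples, and $x=(I-UU^T)e_i$. Then $\|x\|\le1$ and $x_i=1-o_P(1)$. Since $d_i\ge pn\to\infty$, the squared entries of $v_a$ on the sampled columns sum to $(1+o_P(1))d_i/n$. Therefore
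$$
\lambda_{\max}(H)\ge(1-o_P(1))\,\frac{d_i}{n\omega_a}.
$$

The same two bounds hold with rows and columns exchanged. Using one block in both bounds controls the ratios $d_i/(pn)$ and $d_j/(pm)$. Using the blocks of largest and smallest weight controls the remaining ratio. Thus $\Lambda/\kappa(H)=O_P(1)$, and $\kappa(H)\to\infty$ in probability. ∎

In particular, Riemannian gradient descent with any constant step has worst-case local factor at least $2\sqrt{\mathrm{OS}}/(\mathrm{OS}+1)-o_P(1)$ under these assumptions.

## 4 Sampling sets that attain the bound

In this section and the next, we assume (M), (L) and (3), take $m=n$, and use the embedded metric. Put $d=pn$ and $q=k/d$, so that $q\to y/2$. The index $x$ ranges over all rows and columns. Let $Q(\Omega)$ be the number of fully observed $2\times2$ submatrices.

**Theorem 4.1.** *Along such a sequence with limit spectrum $\nu$, whose support has endpoints $\alpha$ and $\beta$, the following are equivalent.*

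- *(a) $\beta=\kappa_*\alpha$.*
- *(b) $\nu=\mathrm{MP}_y$.*
- *(c) $\sum_x(d_x-d)^2=o(nd^2)$ and $Q(\Omega)=o(nd^3)$.*

*Proof of (a) ⇒ (b).* We first show that the moments satisfy

$$
m_s(\nu)\ge m_s(\mathrm{MP}_y)\qquad(s\ge1).
\tag{8}
$$

Expand $\mathbb E\operatorname{tr}(JJ^T)^s$ by Wick's formula. All covariances of entries of $J$ are non-negative. We therefore get a lower bound by retaining only non-crossing pairings, and within them only terms whose paired factors are the same entry of $J$.

Each such pairing contributes a sum over all labelings of a bipartite tree by rows and columns of $J$. The summand is the product of the variances on the $s$ edges. Sidorenko's inequality for trees [18] says that this sum is at least its value when every variance is replaced by their average. That average is $1/|\Omega|$. For constant variances, the non-crossing pairings sum to $\hat N\,m_s(\mathrm{MP}_{\hat N/|\Omega|})$; see [1]. This proves (8).

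By (a) and Proposition 3.1, $\beta=(1+\sqrt y)^2$. The second inequality in (6) then forces $-h(z)\to y^{-1/2}$ as $z\downarrow\beta$. The same limit holds for $\mathrm{MP}_y$. Since $-h(z)=\sum_{s\ge1}m_s(\nu)z^{-s}$, monotone convergence gives
$$
\sum_{s\ge1}\big(m_s(\nu)-m_s(\mathrm{MP}_y)\big)\beta^{-s}=0 .
$$
By (8), all moments agree. The converse (b) ⇒ (a) is immediate.

*Proof of (b) ⇒ (c).* Write $K=K_1+K_2$, where $K_1=\sum_{b\le k}J_bJ_b^T$. The matrix $K_1$ is block diagonal over the rows of $\Omega$, and each block is a Gaussian Gram matrix divided by $d$. The independent matrix $K_2$ has the same structure over the columns. A row and a column share at most one sample, so
$$
\hat N^{-1}\mathbb E\operatorname{tr}K^2=\frac1{2n}\sum_x(d_x/d)^2+2q+o(1).
$$
Since $m_2(\mathrm{MP}_y)=1+y$, the first condition in (c) follows.

Thus all but a vanishing fraction of the samples $e$ lie in a row and a column with $(1+o(1))d$ samples. For these samples, the Wishart moments give $\mathbb E(K_l^s)_{ee}=q\mu_s+o(1)$, where
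$$
\mu_1=1,\quad\mu_2=1+q,\quad\mu_3=1+3q+q^2,\quad\mu_4=1+6q+6q^2+q^3 .
$$
The corresponding quantities for the other samples are bounded, by (3).

Now expand $\operatorname{tr}K^4$. Except for $2\operatorname{tr}(K_1K_2)^2$, every term is a sum of products of diagonal entries of powers of $K_1$ and $K_2$. The exceptional term sums over observed rectangles, including degenerate ones. Each non-degenerate rectangle contributes $8k^2/d^4$ in expectation. Hence
$$
\frac{\mathbb E\operatorname{tr}K^4}{|\Omega|}
=2q\mu_4+8q^2\mu_3+4q^2\mu_2^2+4q^3\mu_2-2q^4+\frac{8q^2Q(\Omega)}{nd^3}+o(1).
$$
Dividing by $\hat N/|\Omega|=2q$ gives
$$
\hat N^{-1}\mathbb E\operatorname{tr}K^4=1+6y+6y^2+y^3+\frac{4q\,Q(\Omega)}{nd^3}+o(1).
$$
The first four terms equal $m_4(\mathrm{MP}_y)$. This proves the second condition.

*Proof of (c) ⇒ (b).* Use Section 2.3 with $w=-t$, where $t>\sqrt{2C}$. Then $0\prec G\preceq G_b\preceq I$. Define
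$$
a_e=\mathbb EG_{ee},\qquad s_x=\frac1d\sum_{e\in x}a_e,\qquad r_x=\frac1{s_x+t},
$$
where $e\in x$ ranges over the samples in the row or column $x$.

We first show that $S_b$ is almost diagonal. A change $\Delta$ in $(\hat U,\hat V)$ changes $J$ by at most $\|\Delta\|_F/\sqrt d$ in operator norm. Also, $\|J^TG\|\le\sqrt t/2$. Differentiating $G$ and applying the Poincaré inequality gives
$$
\operatorname{Var}G_{ee'}\le 1/(td).
$$
The same bound holds for $G_b$.

Changing the sign of a row of $\hat U$ or $\hat V$ conjugates $G_b$ by the sign change of the corresponding row or column of $\Omega$. Thus $\mathbb EG_b$ is diagonal. Since $G_b-G$ has rank at most $n$,

$$
\sum_e\big|\mathbb E(G_b)_{ee}-a_e\big|\le n .
\tag{9}
$$

Let $b\le k$. Given $G_b$, the variances of the entries of $S_b$ sum to at most $2\|G_b\|_F^2/d^2\le2n/d$. The conditional mean of entry $(i,i')$ is
$$
\frac1d\sum_j(G_b)_{(i,j),(i',j)} .
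$$
If rows $i$ and $i'$ share $c_{ii'}$ sampled columns, this mean has variance at most $c_{ii'}^2/(td^3)$. Moreover,
$$
\sum_{i,i'}c_{ii'}^2=4Q(\Omega)+O(nd^2)=o(nd^3).
$$
Together with (9), these bounds give $\mathbb E\|S_b-\operatorname{diag}(s_i)\|_F^2=o(n)$. Since $S_b\succeq0$, (5) yields

$$
\mathbb E\|R_b-\operatorname{diag}(r_i)\|_F^2=o(n).
\tag{10}
$$

The analogous estimate holds for $b>k$.

Next, the resolvent identity gives $I-G=\sum_bJ_bR_bJ_b^TG_b$. Multiply by any deterministic diagonal sign matrix and take the expected trace. By (10) and $\mathbb E\|J_b^TJ_b\|_F^2=O(n)$, replacing each $R_b$ by its diagonal approximation costs $o(kn)$ in total. Use the independence of $J_b$ and $G_b$, apply (9), and then choose the signs. We obtain

$$
\sum_{e=(i,j)}\big|1-a_e-qa_e(r_i+r_j)\big|=o(|\Omega|).
\tag{11}
$$

Let $r=\int(x+t)^{-1}d\mathrm{MP}_y$ and $a=1/(1+yr)$. By (4), $r=1/(a+t)$. Let $\Delta_a$ and $\Delta_r$ be the averages of $|a_e-a|$ and $|r_x-r|$. Equation (11), the degree bound, and almost regularity give
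$$
\Delta_a\le2qC\Delta_r+o(1),\qquad \Delta_r\le t^{-2}\Delta_a+o(1).
$$
Both therefore tend to zero. By (10), the Stieltjes transforms of $\nu$ and $\mathrm{MP}_y$ agree at $-t$ for all $t>\sqrt{2C}$. Hence the measures agree. ∎

Three examples illustrate the criterion.

- **Uniform sampling** with $k\ge\log n$ satisfies (3) and (c) with high probability. Chernoff's bound controls the largest degree, each degree has variance at most $d$, and $\mathbb EQ(\Omega)\le d^4/4=o(nd^3)$.
- **A $d$-regular expander** with second singular value $\sigma_2=o(d)$ satisfies (c), because $4Q(\Omega)\le d^4+\sigma_2^2nd$. Thus Ramanujan graphs have the same limit spectrum as uniform sampling.
- **A cyclic band** of width $d$ has $Q(\Omega)=\Theta(nd^3)$ and is strictly worse.

## 5 Consequences for conjugate gradients

On the quadratic model of $f$ at $A$, the error of LRGeomCG after $\ell$ steps has the form $P(H)e$. Here $e$ is the initial error and $P$ belongs to
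$$
\mathcal P_\ell=\{P:\deg P\le\ell,\ P(0)=1\}.
$$
This remains true for any step sizes, momentum coefficients and restarts.

**Theorem 5.1.** *Assume (M), (L) and (3), with $m=n$ and the embedded metric. Let $e$ be uniform on the unit sphere of $T$, and fix $\ell\ge1$. With probability tending to one,*
$$
\min_{P\in\mathcal P_\ell}\|P(H)e\|_F^2\ge\frac{(2\,\mathrm{OS})^{-\ell}}{6(\ell+1)} .
$$
*Under condition (c) of Theorem 4.1, the right side can be replaced by $(1+\mathrm{OS}+\dots+\mathrm{OS}^\ell)^{-1}-o(1)$.*

*Proof.* Write $c_\ell(\nu)=\min_{P\in\mathcal P_\ell}\int P^2d\nu$. This function is lower semicontinuous under weak convergence at measures with compact, infinite support. To see this, multiply the approximating measures by a compactly supported cutoff equal to one on the limiting support. Their moment matrices then converge to a positive definite matrix.

For $0<\gamma<1$, the orthonormal polynomials of $\mathrm{MP}_\gamma$ are $\mathsf U_s(\theta)+\sqrt\gamma\,\mathsf U_{s-1}(\theta)$. Here $\mathsf U_s$ is the Chebyshev polynomial of the second kind and $\theta=(x-1-\gamma)/(2\sqrt\gamma)$. Their values at $x=0$ are $(-1)^s\gamma^{-s/2}$. Consequently, as in [14],

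$$
c_\ell(\mathrm{MP}_\gamma)=\Big(\sum_{s=0}^\ell\gamma^{-s}\Big)^{-1}.
\tag{12}
$$

Pass to a limit spectrum $\nu$. The spectral measure of $H/p$ at the random vector $e$ also tends to $\nu$ in probability. By Proposition 3.1 and semicontinuity, it suffices to bound $c_\ell(\nu)$. The last claim of the theorem follows from (12).

For the general bound, fix $P\in\mathcal P_\ell$ and put $d'=\lfloor(1+1/\ell)d\rfloor$. By Markov's inequality, at least a fraction $1/(\ell+1)$ of the rows and columns have at most $d'$ samples.

Consider such a row; columns are analogous. Let $W$ consist of the rows of $\hat V$ that it samples, padded with independent Gaussian rows to size $d'\times k$. Condition on all other variables. The associated $k\times k$ diagonal block of $P(\hat H)$ has the form $I-B(W)W$, where $B$ is a matrix polynomial of degree at most $2\ell-1$.

Average $O_2B(O_1WO_2)O_1$ over orthogonal $O_1$ and $O_2$. By convexity and Gaussian invariance, replacing $B$ by this average does not increase $\mathbb E\|I-B(W)W\|_F^2$.

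The first fundamental theorem for orthogonal groups [23] says that invariant tensors are spanned by pairwise contractions. The averaged polynomial therefore has the form
$$
\sum_{s<\ell}\phi_s(W)(W^TW)^sW^T
$$
with scalar functions $\phi_s$. So the expected squared norm of the block is at least
$$
\mathbb E\min_{\tilde P\in\mathcal P_\ell}\operatorname{tr}\tilde P(W^TW)^2 .
$$

Since $d'/k\to2\,\mathrm{OS}(1+1/\ell)\ge2$, the Marchenko–Pastur theorem, semicontinuity and (12) bound this below by
$$
\frac{(1-o(1))\,k}{2\exp(1)\,(2\,\mathrm{OS})^\ell}.
$$
Sum over the selected diagonal blocks and use Lemma 2.1. This gives
$$
\int P^2d\nu\ge\frac{(2\,\mathrm{OS})^{-\ell}}{2\exp(1)(\ell+1)}.
$$
Since $2\exp(1)<6$, the theorem follows. ∎

For comparison, [21, §5.2] reports a CG coefficient of about $0.4$ at $\mathrm{OS}=3$. On a quadratic, this coefficient is the ratio of successive squared gradient norms, which suggests a factor of $0.63$. Our asymptotic factors are $3^{-1/2}\approx0.58$ under condition (c) and $6^{-1/2}\approx0.41$ for all balanced sets. The comparison is only indicative, because that experiment has $k=40$.

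## 6 Influence of noise

At $w=0$, removing one singular direction gives an exact inequality. In this section we assume neither (L) nor (3), and $H$ is the Hessian in the embedded metric. We set $\operatorname{tr}H^{-1}=\infty$ when $H$ is singular.

**Proposition 6.1.** *Under (M), every $\Omega$ with $|\Omega|\ge N$ satisfies*
$$
\mathbb E\operatorname{tr}H^{-1}\ge\Theta:=
\frac{k(m-k)^2(n-k+1)}{|\Omega|-N+m-k}
+\frac{k(n-k)^2(m-k+1)}{|\Omega|-N+n-k}
+\frac{k^2}{p}.
$$

*Proof.* We may assume that $H$ is almost surely invertible. Fix $a\le k$, and split $T$ orthogonally into
$$
B_a=\{xv_a^T:x\perp U\},\qquad
T_a=\Big\{UZ^T+\sum_{c\ne a}x_cv_c^T: Z\in\mathbb R^{n\times k},\ x_c\in\mathbb R^m\Big\}.
$$
Let $\Pi$ be the orthogonal projection onto the matrices that are supported on $\Omega$ and orthogonal to $P_\Omega T_a$. It vanishes on $T_a$ and has rank $|\Omega|-N+m-k$. By the Schur complement formula, the block of $H^{-1}$ on $B_a$ is $S^{-1}$, where $S$ is the compression of $\Pi$ to $B_a$.

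Condition on $U$ and on the vectors $v_c$ with $c\ne a$. This fixes $T_a$ and $\Pi$. The vector $v_a$ is uniform on the unit sphere of a space of dimension $n-k+1$. Hence the conditional mean of the projection onto $B_a$ is $(I-P_{T_a})/(n-k+1)$, and
$$
\mathbb E\operatorname{tr}S=\frac{|\Omega|-N+m-k}{n-k+1}.
$$

Now use $\operatorname{tr}S^{-1}\ge(m-k)^2/\operatorname{tr}S$ and Jensen's inequality. Summing over $a$ gives the first term of $\Theta$. Transposition gives the second.

On the remaining space $\{UMV^T\}$, the compression of $H$ has expected trace $pk^2$. The corresponding block of $H^{-1}$ dominates the inverse of this compression. The same two inequalities give the third term. ∎

Equality holds when every entry is observed. Under (L), $\Theta/(mn)\to1/(\mathrm{OS}-1)$.

**Theorem 6.2.** *Let $A=A_LA_R^T$ have independent standard Gaussian factors with $k$ columns. Fix $\Omega$ with $|\Omega|\ge N$, and observe $Y=P_\Omega(A+\tau Z)$, where $Z$ is an independent standard Gaussian matrix. Every family of estimators $X_\tau(Y)$ satisfies*
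$$
\liminf_{\tau\to0}\tau^{-2}\,\mathbb E\|X_\tau(Y)-A\|_F^2\ge\Theta .
$$

*Proof.* Put $\theta=(A_L,A_R)$, and let $L(\theta)$ be the derivative of $\theta\mapsto A$. Where both factors have full rank, $L$ has range $T$ and a smooth pseudoinverse.

Choose a smooth cutoff $0\le\chi\le1$ with compact support in this set. For $\delta>0$, let $B=(H+\delta)^{-1}$ on $T$ and $B=0$ on $T^\perp$. Put $F=\chi B(L^\dagger)^T$.

Let $\varrho(\theta,Y)$ be the joint density. Taking the divergence row by row gives
$$
\Xi:=\varrho^{-1}\operatorname{div}_\theta(F\varrho)
=\operatorname{div}_\theta F-F\theta+\tau^{-1}\chi BP_\Omega Z .
$$
For an estimator of finite risk, integration by parts in $\theta$ yields
$$
\mathbb E\langle X_\tau-A,\Xi\rangle=\mathbb E\operatorname{tr}(LF^T)=\mathbb E[\chi\operatorname{tr}B].
$$
Since $Z$ is independent of $\theta$,
$$
\mathbb E\|\Xi\|^2=O(1)+\tau^{-2}\mathbb E[\chi^2\operatorname{tr}(BHB)]
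\le O(1)+\tau^{-2}\mathbb E[\chi\operatorname{tr}B].
$$

By Cauchy–Schwarz, the limit inferior in the theorem is at least $\mathbb E[\chi\operatorname{tr}B]$. Let $\chi\uparrow1$ and $\delta\downarrow0$, and apply Proposition 6.1. ∎

Since $\mathbb E\|A\|_F^2=mnk$, relative noise level $\varepsilon$ corresponds to $\tau^2=\varepsilon^2k$. This agrees with the normalization in [21, §5.4], up to replacing random norms by their root mean squares. As $\varepsilon\to0$, the relative root mean square error is thus at least $(1-o(1))\,\varepsilon\sqrt{\Theta/(mn)}$.

The noise experiment in [21] has $m=n=8000$, $k=20$ and $\mathrm{OS}=3$. For these values,
$$
\sqrt{\Theta/(mn)}=0.7008\ldots,
$$
whereas the oracle estimate $\mathrm{OS}^{-1/2}$ is $0.58$. LRGeomCG achieves $0.72$ at every noise level from $10^{-2}$ to $10^{-10}$ [21, Table 2]. In the small-noise limit, no estimator and no non-adaptive sampling set of that size can improve on $0.72$ by more than three percent.

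## 7 Conclusions

For random matrices in the regime (L), no non-adaptive sampling set and no invariant metric gives the problem (1) a condition number below $\kappa_*-o(1)$. For balanced square problems in the embedded metric, the sets whose limit spectrum attains this value are characterized by their degrees and their number of observed rectangles.

Several questions remain open here. Theorem 4.1 does not exclude a vanishing fraction of outlying eigenvalues, and we have not proved that an estimator attains the noise bound. We do not know whether $2\,\mathrm{OS}$ can be replaced by OS in Theorem 5.1 for all balanced sets. Adaptive sampling lies outside all four results, and weighted residuals and preconditioners built from $\Omega$ lie outside the first three.

## References

[1] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010. The law and the identities used here go back to [15]; for the Gaussian norm and concentration bounds, see [16, 17].

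[2] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[3] S. Bhojanapalli and P. Jain, Universal matrix completion, ICML, 2014.

[4] J.-F. Cai, X. Lu and J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048, 2026.

[5] E. J. Candès and Y. Plan, Matrix completion with noise, *Proc. IEEE* 98 (2010).

[6] E. J. Candès and B. Recht, Exact matrix completion via convex optimization, *Found. Comput. Math.* 9 (2009).

[7] F. R. K. Chung, R. L. Graham and R. M. Wilson, Quasi-random graphs, *Combinatorica* 9 (1989).

[8] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).

[9] E. Hariri, Optimal matrix completion, arXiv:2611.40571, 2026.

[10] E. Heiman, G. Schechtman and A. Shraibman, Deterministic algorithms for matrix completion, *Random Structures Algorithms* 45 (2014).

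[11] B. Mishra, G. Meyer, S. Bonnabel and R. Sepulchre, Fixed-rank matrix factorizations and Riemannian low-rank optimization, *Comput. Statist.* 29 (2014).

[12] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.* 50 (2022).

[13] A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* 91 (1991).

[14] F. Pedregosa and D. Scieur, Average-case acceleration through spectral density estimation, ICML, 2020.

[15] V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, *Math. USSR-Sb.* 1 (1967).

[16] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] A. Sidorenko, A correlation inequality for bipartite graphs, *Graphs Combin.* 9 (1993).

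[19] N. Srivastava and L. Trevisan, An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification, SODA, 2018.

[20] T. Tao and V. Vu, with an appendix by M. Krishnapur, Random matrices: universality of ESDs and the circular law, *Ann. Probab.* 38 (2010).

[21] B. Vandereycken, Low-rank matrix completion by Riemannian optimization—extended version, arXiv:1209.3834, 2012.

[22] T. Vu, E. Chunikhina and R. Raich, On asymptotic linear convergence rate of iterative hard thresholding for matrix completion, arXiv:2112.14733, 2021.

[23] H. Weyl, *The Classical Groups*, Princeton University Press, 1939.
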